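\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{How Far Can Heterogeneity Transfer?\\ Tight Limits on Cross-Task Pooling for LLM Team Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity-aware team selection combines the accuracies of $m$ language models on a target task with pairwise Yule's $Q$ statistics pooled from source tasks. This presumes that the pooled statistics can hold at the new accuracies. We determine how badly that presumption can fail, even when the target's joint error distribution is the most favorable one possible.

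First, we construct a pool with source accuracy $1-1/m$ whose $Q$-profile has correlation $O(1/(\sigma\sqrt m))$ with its profile on \emph{every} target with accuracies bounded away from $0$ and $1$. Here $\sigma$ is the standard deviation of the target profile. The order $m^{-1/2}$ is optimal among source profiles whose standard deviation is bounded below.

Second, we consider balanced sources, where accuracies are bounded away from $0$ and $1$ and each model in a pair wins a constant share of their disagreements. The worst-case factor by which new accuracies force some $1-Q_{ij}$ to change is $\Theta(\sqrt{\log m})$. A pool of near-duplicate models attains this order under random accuracy changes as small as $1/\log_2m$.

Third, for equally accurate models, in the limit of many copies and vanishing disagreement, the factor is exactly the Euclidean distortion of the disagreement metric. These bounds concern the transferred profile, not the accuracy of a particular team.
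\end{abstract}

\section{Introduction}

A small team of large language models (LLMs) is useful when its members are accurate and fail on different questions. Accuracy is easy to estimate on each task, whereas pairwise dependence is noisier. The C$^2$-MAS framework of \citet{teng} therefore measures accuracy on the target and averages its pairwise signals over a collection of source tasks. Its main signal is Yule's $Q$. The authors report gains on held-out benchmarks and prove an accuracy guarantee that is reduced by the distance between the pooled and target profiles.

Yule's $Q$ looks ideal for this purpose. For \emph{two} models, every value of $Q$ is compatible with every pair of accuracies \citep{plackett}. One might therefore hope that $Q$ is a property of the models alone, and that for well-behaved tasks the loss from pooling could be removed from the guarantee.

Three models already show a difficulty. Let questions be uniform on $[0,1]$, and let the error sets be $[0,0.1]$, $[0.045,0.145]$ and $[0.09,0.19]$. Each model has accuracy $90\%$, with $Q_{12}=Q_{23}>0.9$ and $Q_{13}=0$. At accuracy $50\%$, a pair with $Q>0.8$ disagrees on less than a quarter of the questions, and a pair with $Q=0$ disagrees on half. By the triangle inequality, no task with these accuracies has this profile. Such failures are \emph{forced} by the accuracies, and more profiling data cannot remove them. We ask how large they can be.

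We study two notions of transfer. \textbf{Alignment} is the correlation between the source and target profiles, which determines the pooling loss after standardization. \textbf{Drift} is the factor by which the raw values $1-Q_{ij}$ change. Together with the accuracies, these values determine how often members fail together. Our contributions are as follows.

\ding{182}~\textbf{Alignment.} A profile measured at accuracy $1-1/m$ can be asymptotically uninformative on every target with moderate accuracies: a constant positive correlation is possible only if the target profile has standard deviation $O(m^{-1/2})$. The order is tight (Theorem~\ref{thm:align}).

\ding{183}~\textbf{Drift.} For profiles pooled from balanced tasks, the worst-case forced drift is $\Theta(\sqrt{\log m})$. The lower bound uses near-duplicate models and holds for almost every small change of their accuracies (Theorem~\ref{thm:drift}).

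\ding{184}~\textbf{Mechanism.} For equally accurate models with many copies and vanishing disagreement, the forced drift equals the Euclidean distortion of the disagreement metric (Theorem~\ref{thm:exact}).

\section{Related Work}

\subsection{Ensemble Diversity Across Tasks}

Yule's $Q$ is a standard measure of classifier diversity \citep{kuncheva}. The closest work is \citet[Appendices C.6--C.7]{teng}. They bound the effect of pooling in terms of the correlation between pooled and target profiles, and show that it vanishes when the profiles agree up to a positive affine map. They do not ask whether such agreement is possible.

Other recent work models LLM errors with a Gaussian copula \citep{turkmen}, shows that pairwise statistics do not identify the probability that all models fail \citep{chen}, and audits diversity measures after controlling for capability \citep{kim}. Those results concern what pairwise statistics say about one task. We bound how much of a profile can survive a change of task.

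\subsection{Compatibility of Associations and Metric Geometry}

It is classical that pairwise associations may be incompatible with given margins. \citet{chaganty} study this for correlations and odds ratios of binary variables. \citet{plackett} introduced bivariate distributions with a constant odds ratio, and \citet{molenberghs} proposed a multivariate extension. We know of no earlier bounds on how the incompatibility grows with the number of variables.

Our proofs borrow several ideas. Random sign matrices are standard hard instances for factorization norms \citep{lmss}, and our converse for alignment adapts the discrepancy argument of \citet{erdos}. The drift bounds use the cube inequality of \citet{enflo} and the embedding theorem of \citet{cnr}. Lemma~\ref{lem:euclid}, which serves only to show tightness, randomizes the scale of a ratio of gamma random fields. Such ratios appear in \citet{bevilacqua}, and their pairwise laws follow from \citet{kibble}. Lemma~\ref{lem:ladder} is a finite form of the fact that Spearman correlation matrices are positive semidefinite.

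\section{Methodology}

\subsection{Preliminaries}

A \emph{task} is a joint law of correctness indicators $C_1,\dots,C_m\in\{0,1\}$ with accuracies $q_i=\E C_i\in(0,1)$. For a pair $(i,j)$, write $p_{ab}=\Pr(C_i=a,C_j=b)$ and
\begin{equation}
V=p_{11}p_{00}+p_{10}p_{01},\qquad
H_{ij}=1-Q_{ij}=\frac{2p_{10}p_{01}}{V},\qquad
\delta_{ij}=p_{10}+p_{01}.
\label{eq:H}
\end{equation}
The denominator $V$ is positive by \eqref{eq:V} below. The \emph{profile} $H\in[0,2]^P$ lists the $P=\binom m2$ values $H_{ij}$. The score $\mathrm{HI}_{err}$ of \citet{teng} is the mean of $H_{ij}$ over a team, and a \emph{pooled profile} is the mean of the profiles of finitely many source tasks. The \emph{disagreement} $\delta_{ij}=\|C_i-C_j\|_{L_1}$ is a pseudometric. In the theorems, primes mark target quantities.

For $y\in\mathbb R^P$, let $\sigma(y)$ be the population standard deviation of its entries. Let $Z(y)$ be its vector of $z$-scores, with $Z(y)=0$ if $y$ is constant. The \emph{Euclidean distortion} $c_2(\delta)$ is the least $D$ for which there are Euclidean vectors with $\delta_{ij}\le\|x_i-x_j\|\le D\delta_{ij}$. The unsubscripted letters $c$ and $C$ denote positive absolute constants.

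\subsection{Transfer Measures}

\paragraph{Alignment.}
Put $\rho(H,H')=\langle Z(H),Z(H')\rangle/P$. For nonconstant profiles,
\[
\|Z(H)-Z(H')\|^2=2P\bigl(1-\rho(H,H')\bigr).
\]
This is the distance that enters the guarantee of \citet{teng}.

\paragraph{Forced drift.}
For a profile $H$ and $q\in(0,1)^m$, let $\Lambda(H,q)$ be the infimum of all $\Lambda\ge1$ such that some task with accuracies $q$ satisfies
\begin{equation}
H_{ij}/\Lambda\le H'_{ij}\le\Lambda H_{ij}\qquad\text{for all }i\ne j.
\label{eq:drift}
\end{equation}
A lower bound on $\Lambda(H,q)$ therefore applies to every task with these accuracies.

\paragraph{Balanced tasks.}
For $0<\kappa\le1/2$, a task is \emph{$\kappa$-balanced} if all accuracies lie in $[\kappa,1-\kappa]$ and every pair has $\min\{p_{10},p_{01}\}\ge\kappa\delta_{ij}$. Some such condition is needed for the drift to be finite. If models $1$ and $2$ are correct only when model $3$ is, then $H_{13}=H_{23}=0$ while $H_{12}$ may be positive. At equal accuracies, $H'_{13}=H'_{23}=0$ forces $H'_{12}=0$.

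\subsection{Theoretical Insights}

Two lemmas connect transfer with Euclidean geometry. The first supplies targets with a prescribed profile. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Euclidean profiles]
\label{lem:euclid}
Let $d_{ij}=\|x_i-x_j\|^2$ for Euclidean vectors $x_1,\dots,x_m$. For every $q\in(0,1)^m$ there is a task with accuracies $q$ and $H_{ij}=d_{ij}/(1+d_{ij})$.
\end{lemma}

The second extracts Euclidean vectors from an arbitrary target. Fix $u$, a step $\gamma>0$ and an integer $N\ge2$. A \emph{ladder} is a list of correctness indicators $C_1,\dots,C_N$ with $\E C_a\in(u+(a-1)\gamma,\,u+a\gamma]$. Its \emph{height} is the random variable $F=(4N\gamma)^{-1/2}\sum_aC_a$. Define
\[
\Phi_+(y)=y(1+\ln N)+\tfrac32\sqrt y,\qquad
\Phi_-(y)=y\Bigl(\ln\frac{N}{2+\sqrt y}-1\Bigr).
\]

\begin{lemma}[Distance between ladders]
\label{lem:ladder}
Take two ladders on the same task, with the same $u,\gamma,N$ and possibly with shared members. Suppose that $p_{10}p_{01}\le\gamma^2L_0$ for every pair within a ladder, and that $\gamma^2\ell\le p_{10}p_{01}\le\gamma^2L$ for every pair with one member from each. Then their heights satisfy
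\[
\Phi_-(\ell)-\Phi_+(L_0)\le\E(F_1-F_2)^2\le\Phi_+(L)+\tfrac14 .
\]
\end{lemma}

\begin{remark}[From $L_1$ to $L_2$]
On a balanced task, $\sqrt{H_{ij}}$ is comparable to the $L_1$ distance $\delta_{ij}$. Since $\Phi_\pm(y)/\ln N\to y$, spreading the accuracies along long ladders makes $\sqrt{H'_{ij}}$ comparable to an $L_2$ distance. Preserving the profile then requires embedding the first geometry in the second.
\end{remark}

\section{Main Results}

We address three questions.

\noindent\textbf{RQ1 (Alignment).} Is there always a target whose standardized profile resembles the pooled one?

\noindent\textbf{RQ2 (Drift).} How far can a change of accuracies force the raw profile to move?

\noindent\textbf{RQ3 (Mechanism).} Which property of a pool determines its drift?

\subsection{Limits of Standardized Transfer (RQ1)}

\begin{theorem}[Alignment]
\label{thm:align}
Let $m\ge4$ and $0<\kappa\le1/2$. There is a source task with all accuracies $1-1/m$ and a profile $H$ with $\sigma(H)\ge1/4$, such that:
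\begin{enumerate}
\item[(a)] every target with accuracies in $[\kappa,1-\kappa]$ satisfies
\[
\rho(H,H')\,\sigma(H')\le\frac{C}{\kappa^2\sqrt m};
\]
\item[(b)] for every $q\in(0,1)^m$, some target with accuracies $q$ has $\rho(H,H')=1$ and $\sigma(H')\ge c/\sqrt m$.
\end{enumerate}
No source of constant spread gives a smaller order in \textnormal{(a)}:
\begin{enumerate}
\item[(c)] for every $H\in[0,2]^P$, some target with all accuracies $1/2$ has $\rho(H,H')\,\sigma(H')\ge\sigma(H)/(80\sqrt{2m})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Consequence for the pooling loss]
Fix $\kappa$. For this pool, the positive affine agreement that removes the pooling loss is attainable, but only on targets where the pairs are almost equally complementary. Once $\sigma(H')\sqrt m\to\infty$, we have $\|Z(H)-Z(H')\|^2\ge(2-o(1))P$. This is the squared distance between uncorrelated profiles.
\end{remark}

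The second signal of \citet{teng} is the mean Jensen--Shannon divergence $J_{ij}\in[0,1]$ between two members' answer distributions. In their choice-probability model, two correct members have divergence $0$, and a correct and an incorrect member have a fixed divergence $h>0$. This signal can lose its alignment with three models.

\begin{proposition}[The divergence signal]
\label{prop:jsd}
Assume these two properties and let $m\ge3$. For every pooled vector $\bar J$ and every $\tau>0$, there is $q\in(0,1)^m$ such that every target with accuracies $q$ has $\rho(\bar J,J')\le\tau$.
\end{proposition}

\subsection{Worst-Case Drift of Balanced Profiles (RQ2)}

Theorem~\ref{thm:align} uses a large change in difficulty. The next result shows that the raw profile can be disrupted by changes that tend to zero.

\begin{theorem}[Drift]
\label{thm:drift}
\leavevmode
\begin{enumerate}
\item[(a)] Let $H$ be pooled from any finite collection of $\kappa$-balanced tasks on $m\ge2$ models. Then $\Lambda(H,q)\le C\kappa^{-2}\sqrt{\log m}$ for every $q\in(0,1)^m$.
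\item[(b)] For $m=2^n$ there is a $\frac12$-balanced task whose profile $H$ has the following property. Let $w\in[1/n,1/4]$ and draw the $q_i$ independently and uniformly from $[\frac12-w,\frac12+w]$. With probability tending to $1$ as $n\to\infty$, uniformly in $w$,
\[
\Lambda(H,q)\ge c\sqrt{\log m}.
\]
\end{enumerate}
\end{theorem}

Adding copies of a model cannot reduce the forced drift. Hence, for fixed $\kappa$, the worst case is $\Theta(\sqrt{\log m})$ for all pool sizes.

\begin{remark}[The hard pool]
The pool in (b) is a factorial design: each of $n$ binary design choices decides which of two small groups of questions a model solves. Its disagreements lie between $2n^{-3}$ and $2n^{-2}$. Near-duplicates are necessary for unbounded drift. If every $H_{ij}\ge h_0$, a target with independent members has drift at most $\max\{2,1/h_0\}$.
\end{remark}

\subsection{Mechanism Analysis: What Determines Drift? (RQ3)}

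Take $n\ge2$ models with common accuracy $q_0\in(0,1)$ and disagreements $\delta_{ij}>0$. Form a pool with $N$ identical copies of each model. Dilute the task as follows: with probability $\varepsilon$ draw an original question, and otherwise let all models share one Bernoulli$(q_0)$ outcome. Let $H^{N,\varepsilon}$ be the resulting profile, and put $\Lambda^*(N,\varepsilon)=\sup_q\Lambda(H^{N,\varepsilon},q)$.

\begin{theorem}[Drift equals distortion]
\label{thm:exact}
For every $N$ we have $\limsup_{\varepsilon\to0}\Lambda^*(N,\varepsilon)\le c_2(\delta)$. Moreover,
\[
\lim_{N\to\infty}\ \liminf_{\varepsilon\to0}\ \Lambda^*(N,\varepsilon)=c_2(\delta).
\]
The lower bound uses only target accuracies within $N\varepsilon$ of $q_0$.
\end{theorem}

\begin{remark}[A computable criterion]
In this limit, drift is avoidable exactly when the disagreement metric is Euclidean. The value $c_2(\delta)$ is computed from source data by a semidefinite program \citep{llr}. For example, four model families in a $2\times2$ factorial design with equal effects form a four-cycle, whose distortion is $\sqrt2$ \citep{enflo}.
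\end{remark}

\section{Conclusion}

Yule's $Q$ is free of the accuracies for a pair of models, but not for a pool. We gave two tight measures of this gap: the order $m^{-1/2}$ for alignment when moving from an easy task to a moderate one, and the order $\sqrt{\log m}$ for the drift of balanced profiles. A guarantee for cross-task pooling must therefore restrict the pool or the change in accuracies, since a favorable target distribution need not exist. It remains open to characterize the drift of an individual pool outside the limit of Theorem~\ref{thm:exact}.

\begin{thebibliography}{99}\small

\bibitem[Bevilacqua et~al.(2024)]{bevilacqua}
M.~Bevilacqua, E.~Alvarado and C.~Caama\~no-Carrillo. A flexible Clayton-like spatial copula with application to bounded support data. \emph{J. Multivariate Anal.}, 2024. arXiv:2305.18166.

\bibitem[Chaganty and Joe(2006)]{chaganty}
N.~R. Chaganty and H.~Joe. Range of correlation matrices for dependent Bernoulli random variables. \emph{Biometrika} 93, 2006.

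\bibitem[Chang et~al.(2024)]{cnr}
A.~Chang, A.~Naor and K.~Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024. Extended abstract in STOC 2025.

\bibitem[Chen(2026)]{chen}
J.~Chen. When does combining language models help? A co-failure ceiling on routing, voting, and mixture-of-agents across 67 frontier models. arXiv:2606.27288, 2026.

\bibitem[Enflo(1969)]{enflo}
P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.} 8, 1969.

\bibitem[Erd\H{o}s and Spencer(1972)]{erdos}
P.~Erd\H{o}s and J.~Spencer. Imbalances in $k$-colorations. \emph{Networks} 1, 1972.

\bibitem[Kibble(1941)]{kibble}
W.~F. Kibble. A two-variate gamma type distribution. \emph{Sankhy\=a} 5, 1941.

\bibitem[Kim(2026)]{kim}
D.~Kim. Are diversity metrics measuring diversity? A capability-controlled audit of majority-vote gain in LLM ensembles. arXiv:2607.20768, 2026.

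\bibitem[Kuncheva and Whitaker(2003)]{kuncheva}
L.~I. Kuncheva and C.~J. Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. \emph{Machine Learning} 51, 2003.

\bibitem[Linial et~al.(1995)]{llr}
N.~Linial, E.~London and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15, 1995.

\bibitem[Linial et~al.(2007)]{lmss}
N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica} 27, 2007.

\bibitem[Molenberghs and Lesaffre(1994)]{molenberghs}
G.~Molenberghs and E.~Lesaffre. Marginal modeling of correlated ordinal data using a multivariate Plackett distribution. \emph{J. Amer. Statist. Assoc.} 89, 1994.

\bibitem[Plackett(1965)]{plackett}
R.~L. Plackett. A class of bivariate distributions. \emph{J. Amer. Statist. Assoc.} 60, 1965.

\bibitem[Schoenberg(1938)]{schoenberg}
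I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 1938.

\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 1976.

\bibitem[Teng et~al.(2026)]{teng}
L.~Teng, H.~Liu, J.~Guo, J.~Zhang, Y.~Liu, J.~Liu and L.~Song. Which models work well together? Measuring heterogeneity for LLM team selection. arXiv:2609.38274, 2026.

\bibitem[Turkmen et~al.(2026)]{turkmen}
Y.~Turkmen, B.~Buyukates and M.~Bastopcu. Don't always pick the highest-performing model: An information theoretic view of LLM ensemble selection. arXiv:2602.08003, 2026.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Theoretical Analysis and Proofs}
\label{app:proofs}

\subsection{Standard Tools}

We use the following published results.

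\begin{enumerate}
\item[(T1)] A symmetric matrix $d$ with zero diagonal consists of squared Euclidean distances if and only if $y^\top dy\le0$ whenever $\sum_iy_i=0$. In that case $(e^{-sd_{ij}})$ is positive semidefinite for all $s\ge0$ \citep{schoenberg}.

\item[(T2)] Every map $f$ from $\{0,1\}^n$ to a Hilbert space satisfies
$\sum_z\|f(z)-f(\bar z)\|^2\le\sum_z\sum_{l=1}^n\|f(z)-f(z\oplus e_l)\|^2$,
where $\bar z$ is the antipode of $z$ \citep{enflo}.

\item[(T3)] Any $m\ge2$ points of $\ell_1$ have Euclidean distortion at most $C\sqrt{\log m}$ \citep{cnr}.

\item[(T4)] If centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$ (Sudakov--Fernique). The maximum of $M$ centered Gaussians of variance $v$ has mean at most $\sqrt{2v\ln M}$. A symmetric $m\times m$ matrix with zero diagonal and independent uniform signs above it has operator norm at most $C\sqrt m$ with probability at least $3/4$. See \citet{vershynin}.

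\item[(T5)] For a uniform sign vector $t$, $\E|\langle y,t\rangle|\ge\|y\|/\sqrt2$ \citep{szarek}.
\end{enumerate}

We also need an elementary bound. If both accuracies of a pair lie in $[\kappa,1-\kappa]$, then
\begin{equation}
\kappa^2/4\le V\le1/4.
\label{eq:V}
\end{equation}
Indeed, each row and each column of the $2\times2$ table contains a cell of mass at least $\kappa/2$, so one of the two diagonals consists of such cells. For the upper bound, $V\le(1-\delta_{ij})^2/4+\delta_{ij}^2/4$.

\subsection{Targets with a Euclidean Profile}

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
\emph{Step 1: the construction.}
Draw $\omega$ uniformly from $(0,1)$ and put $\Sigma_{ij}=(1+d_{ij}/(2\omega))^{-1/2}$. This is a correlation matrix, by (T1) and the identity
$(1+y)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{-sy}\,ds$.
Given $\omega$, draw independent vectors $\xi^1,\dots,\xi^4\sim\mathcal N(0,\Sigma)$ and set
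\[
G_i=\frac{(\xi_i^1)^2+(\xi_i^2)^2}{2},\qquad
\tilde G_i=\frac{(\xi_i^3)^2+(\xi_i^4)^2}{2},\qquad
U_i=\frac{G_i}{G_i+\tilde G_i}.
\]
Each $U_i$ is uniform, so $C_i=\ind\{U_i\le q_i\}$ has mean $q_i$. If $d_{ij}=0$, then $U_i=U_j$ and $H_{ij}=0$. Otherwise write
\[
u=q_i,\quad v=q_j,\quad \eta=2/d_{ij},\quad \zeta=\eta\omega,\quad r=\Sigma_{ij}^2=\frac{\zeta}{1+\zeta}.
\]

\emph{Step 2: reduction to a random walk.}
Condition on $\omega$. By \citet{kibble}, the pair $(G_i,G_j)/(1-r)$ has density
\[
\sum_{k\ge0}(1-r)r^k\,\frac{x^ke^{-x}}{k!}\,\frac{y^ke^{-y}}{k!}.
\]
Its coordinates are thus independent Gamma$(k+1)$ variables given a geometric index $k$. The same holds for $(\tilde G_i,\tilde G_j)$ with an independent index $\tilde k$. Put $n=k+\tilde k+1$. Each pair $(k,n)$ with $0\le k<n$ has probability $(1-r)^2r^{n-1}$.

Given $(k,n)$, the variables $U_i,U_j$ are independent Beta$(k+1,n-k)$, the law of the $(k+1)$st smallest of $n$ uniform points. So $(C_i,C_j)$ has the law of $(\ind\{B>k\},\ind\{\tilde B>k\})$, with independent $B\sim\mathrm{Bin}(n,u)$ and $\tilde B\sim\mathrm{Bin}(n,v)$. Summing over $k$ gives
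\begin{equation}
\Pr(C_i\ne C_j\mid\omega)=(1-r)^2\sum_{n\ge1}r^{n-1}\E|W_n|=\frac{\E|W_T|}{\zeta}.
\label{eq:walk}
\end{equation}
Here $W$ is a walk from $0$ that steps up with probability $\alpha=u(1-v)$, steps down with probability $\beta=v(1-u)$, and otherwise stays put. The independent time $T$ has $\Pr(T=n)=(1-r)r^n$ for $n\ge0$.

\emph{Step 3: the stopped walk.}
Put $s=\alpha+\beta$, $g=|\alpha-\beta|=|u-v|$, and
\[
\Delta=(1+\zeta s)^2-4\zeta^2\alpha\beta=1+2\zeta s+\zeta^2g^2,\qquad
K=\frac{1+\zeta s+\sqrt\Delta}{2}.
\]
With $a=\zeta\alpha/K$ and $b=\zeta\beta/K$, we have
\[
K(1+ab)=1+\zeta s,\qquad K(1-ab)=\sqrt\Delta,\qquad K(1-a)(1-b)=1.
\]
In particular $0<a,b<1$. For $|z|=1$,
\[
\E z^{W_T}=\frac1{1+\zeta s-\zeta\alpha z-\zeta\beta/z}=\frac{(1-a)(1-b)}{(1-az)(1-b/z)}.
\]
Hence $W_T$ is distributed as the difference of independent geometric variables with ratios $a$ and $b$. Their minimum is geometric with ratio $ab$, so
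\[
\E|W_T|=\frac a{1-a}+\frac b{1-b}-\frac{2ab}{1-ab}
=\zeta s-(1+\zeta s-\sqrt\Delta)\Bigl(1+\frac1{\sqrt\Delta}\Bigr)
=\frac{\zeta(s+\zeta g^2)}{\sqrt\Delta}.
\]

\emph{Step 4: averaging over $\omega$.}
By Step 3, the right side of \eqref{eq:walk} is the derivative of $\sqrt\Delta$ in $\zeta$. Since $\zeta$ is uniform on $(0,\eta)$,
\[
1+\eta\delta_{ij}=\sqrt{1+2\eta s+\eta^2g^2},
\qquad\text{so}\qquad
\eta(\delta_{ij}^2-g^2)=2(s-\delta_{ij}).
\]
Now $\delta_{ij}^2-g^2=4p_{10}p_{01}$ and $s-\delta_{ij}=2(p_{11}-uv)=2(p_{11}p_{00}-p_{10}p_{01})$. Therefore $V=(2+\eta)p_{10}p_{01}$, and $H_{ij}=2/(2+\eta)=d_{ij}/(1+d_{ij})$.
\end{proof}

\subsection{Distances Between Ladders}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Write the ladders as $(C_a)$ and $(\tilde C_a)$. Expanding the squares gives
\begin{equation}
\Bigl(\sum_aC_a-\sum_a\tilde C_a\Bigr)^2
=\sum_{a,b}\Bigl[(C_a-\tilde C_b)^2-\tfrac12(C_a-C_b)^2-\tfrac12(\tilde C_a-\tilde C_b)^2\Bigr].
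\label{eq:energy}
\end{equation}
For any pair of indicators, let $g$ be the gap between their accuracies and let $x=\min\{p_{10},p_{01}\}$. Their expected squared difference is $g+2x$, and $p_{10}p_{01}=x(x+g)$. Taking expectations in \eqref{eq:energy} yields
\begin{equation}
4N\gamma\,\E(F_1-F_2)^2=R+2X_{12}-X_{11}-X_{22}.
\label{eq:split}
\end{equation}
Here $R$ collects the terms in $g$, and $X_{st}$ is the sum of $x$ over the $N^2$ ordered pairs from ladders $s$ and $t$.

To bound $R$, replace every indicator by $\ind\{U\le\text{its accuracy}\}$ for a single uniform $U$. This keeps every $g$ and makes every $x$ zero, so $R$ is the expected left side of \eqref{eq:energy} for the new indicators. The two sums then differ by at most $1$, and they agree unless $U\in(u,u+N\gamma]$. Thus $0\le R\le N\gamma$.

Consider a pair across the ladders with $|a-b|=l$. Its gap satisfies $(l-1)\gamma\le g\le(l+1)\gamma$. From $x(x+g)\le\gamma^2L$ we get $x\le\gamma\sqrt L$, and also $x\le\gamma L/(l-1)$ when $l\ge2$. Therefore
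\[
X_{12}\le N\gamma\bigl(3\sqrt L+2L(1+\ln N)\bigr)=2N\gamma\,\Phi_+(L).
\]
In the same way, $0\le X_{11},X_{22}\le2N\gamma\,\Phi_+(L_0)$.

For the lower bound on $X_{12}$ we may assume $\ell>0$. With $y=p_{10}p_{01}$ we have $x\ge y/(\sqrt y+g)$, and this bound increases with $y$. Hence $x\ge\gamma\ell/(\sqrt\ell+l+1)$. There are $2(N-l)$ ordered pairs at each $l\ge1$, so
\[
\frac{X_{12}}{2N\gamma}\ge\ell\sum_{l=1}^N\frac{1-l/N}{l+1+\sqrt\ell}
\ge\ell\Bigl(\ln\frac{N+2+\sqrt\ell}{2+\sqrt\ell}-1\Bigr)\ge\Phi_-(\ell).
\]
Substituting these bounds into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Alignment of Standardized Profiles}

Since $Z(H)$ has mean zero,
\begin{equation}
\rho(H,H')\,\sigma(H')=-\frac1P\sum_{i<j}Z(H)_{ij}\,Q'_{ij}.
\label{eq:cov}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
\emph{Step 1: every sign pattern is a source profile.}
Let $A$ be a symmetric matrix with zero diagonal and off-diagonal entries $\pm1$. Take $m^2$ equally likely questions. For each pair with $A_{ij}=-1$, let one question be missed by exactly $i$ and $j$. Then give each model questions missed by it alone, until it misses $m$ in total. This uses at most $m^2$ questions, and all models solve the rest.

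Every error rate is $1/m$. A pair with $A_{ij}=-1$ is independent, and a pair with $A_{ij}=1$ never fails together. Hence $H_{ij}=(3+A_{ij})/2$ and $Z(H)=Z(A)$.

\emph{Step 2: no target matches a random pattern.}
Let $\mathcal K$ be the set of tasks with accuracies in $[\kappa,1-\kappa]$, and put
\[
M(A)=\sup_{\mu\in\mathcal K}\ \sum_{i<j}-A_{ij}Q_{ij}(\mu).
\]
The task with independent members shows that $M(A)\ge0$.

View $Q$ as a function of the four cells. We have $\partial Q/\partial p_{11}=2p_{10}p_{01}p_{00}/V^2\le2p_{00}/V$. Likewise, each partial derivative is at most $2/V$ times the opposite cell in absolute value. By \eqref{eq:V}, $Q$ is therefore $8\kappa^{-2}$-Lipschitz in the Euclidean norm on the convex set of tables with margins in $[\kappa,1-\kappa]$.

Let $g_{ij}$ and $g_{ij}^{ab}$ be independent standard Gaussians. By (T4),
\begin{align*}
\E\sup_{\mu\in\mathcal K}\sum_{i<j}g_{ij}Q_{ij}(\mu)
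&\le\frac8{\kappa^2}\,\E\sup_{\mu\in\mathcal K}\sum_{i<j}\sum_{a,b}g_{ij}^{ab}\,\mu(C_i=a,C_j=b)\\
&\le\frac8{\kappa^2}\,\E\max_{y\in\{0,1\}^m}\sum_{i<j}g_{ij}^{y_iy_j}
\le\frac8{\kappa^2}\sqrt{2Pm\ln2}.
\end{align*}
Now let the signs $A_{ij}$, $i<j$, be independent and uniform. Writing $g_{ij}=-A_{ij}|g_{ij}|$ and applying Jensen's inequality shows that $\E M(A)$ is at most $\sqrt{\pi/2}$ times the last bound.

Let $\bar A$ be the mean off-diagonal entry. By Markov's inequality, Chebyshev's inequality and (T4), each of the following fails with probability at most $1/4$:
\[
M(A)/P\le C\kappa^{-2}m^{-1/2},\qquad |\bar A|\le2/\sqrt P,\qquad \|A\|_{\rm op}\le C\sqrt m.
\]
Fix $A$ satisfying all three. Since $P\ge6$, we have $\sigma(A)=(1-\bar A^2)^{1/2}\ge1/2$, and so $\sigma(H)\ge1/4$. By \eqref{eq:cov} and $|Q'_{ij}|\le1$, every target in $\mathcal K$ satisfies
\[
\rho(H,H')\,\sigma(H')\le2\bigl(M(A)/P+|\bar A|\bigr).
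\]
This proves (a).

\emph{Step 3: perfect alignment at the critical spread.}
Put $\alpha=1/\|A\|_{\rm op}\le1$, and let $d_{ij}=1+\alpha A_{ij}$ for $i\ne j$ and $d_{ii}=0$. If $\sum_iy_i=0$, then $y^\top dy=-\|y\|^2+\alpha y^\top Ay\le0$. By (T1) and Lemma~\ref{lem:euclid}, there is a target with any given accuracies and with $H'_{ij}=d_{ij}/(1+d_{ij})$.

This profile takes two values, the larger where $A_{ij}=1$. They differ by $2\alpha/(4-\alpha^2)\ge\alpha/2$. Hence $Z(H')=Z(A)$ and $\sigma(H')\ge\alpha\sigma(A)/4\ge c/\sqrt m$. This proves (b).

\emph{Step 4: the converse for arbitrary profiles.}
Let $H\in[0,2]^P$. We may assume that $\sigma=\sigma(H)>0$. View $Z=Z(H)$ as a symmetric matrix with zero diagonal and rows $Z_i$. Then $\sum_i\|Z_i\|^2=2P$ and $\|Z_i\|\le2\sqrt m/\sigma$. By (T5), there are sign vectors $s,t$ with
\[
s^\top Zt\ge\frac1{\sqrt2}\sum_i\|Z_i\|\ge\frac{P\sigma}{\sqrt{2m}}.
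\]
Put $z(S)=\sum_{\{i,j\}\subseteq S}Z_{ij}$. The number $s^\top Zt$ is a signed sum of four terms of the form
\[
\ind_I^\top Z\ind_J=z(I\cup J)+z(I\cap J)-z(I\setminus J)-z(J\setminus I).
\]
So some set $S$ has $|z(S)|\ge P\sigma/(16\sqrt{2m})$.

Let the models outside $S$ be fair bits, independent of each other and of the models in $S$. If $z(S)<0$, let all models in $S$ copy one fair bit. Then \eqref{eq:cov} equals $|z(S)|/P$.

If $z(S)>0$, take four bits distributed uniformly over the six vectors with exactly two ones. They are fair, and any two have $Q=-3/5$. Assign each model in $S$ to copy one of the four, independently and uniformly. Each pair in $S$ has expected $Q'$ equal to $\frac14-\frac34\cdot\frac35=-\frac15$. Some assignment therefore makes \eqref{eq:cov} at least $z(S)/(5P)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jsd}]
Let $s^i\in\{0,1\}^P$ indicate the pairs that contain $i$. The vector $\sum_is^i$ is constant, so some $i$ has $\langle Z(\bar J),s^i\rangle\le0$. Set $q_i=1/2$ and $q_j=1-\varepsilon$ for $j\ne i$. Outside an event of probability at most $m\varepsilon$, every model other than $i$ is correct. Hence $J'\to(h/2)s^i$ as $\varepsilon\to0$, uniformly over targets with these accuracies. Since $m\ge3$, the limit is nonconstant and $Z$ is continuous there. Thus $\rho(\bar J,J')\to\rho(\bar J,s^i)\le0$ uniformly.
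\end{proof}

\subsection{Drift of Balanced Profiles}

\begin{proof}[Proof of Theorem~\ref{thm:drift}(a)]
On a $\kappa$-balanced task, $\kappa\delta_{ij}^2/2\le p_{10}p_{01}\le\delta_{ij}^2/4$. Let $b_{ij}\le1$ be the mean of $\delta_{ij}^2$ over the source tasks. By \eqref{eq:H} and \eqref{eq:V}, the pooled profile satisfies
\[
4\kappa\,b_{ij}\le H_{ij}\le2\kappa^{-2}b_{ij}.
\]
Each task's disagreement is an $\ell_1$ pseudometric. By (T3) and rescaling, each task has vectors whose squared distances lie in $[\delta_{ij}^2/D,\,D\delta_{ij}^2]$, where $D=C\sqrt{\log m}\ge1$.

Averaging these squared distances over the tasks gives, by (T1), a squared Euclidean matrix $d$ with $b_{ij}/D\le d_{ij}\le Db_{ij}$. For any $q$, Lemma~\ref{lem:euclid} gives a target with
\[
\frac{b_{ij}}{2D}\le H'_{ij}=\frac{d_{ij}}{1+d_{ij}}\le Db_{ij}.
\]
Thus \eqref{eq:drift} holds with $\Lambda=4D/\kappa^2$.
\end{proof}

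\begin{proof}[Proof of Theorem~\ref{thm:drift}(b)]
\emph{Step 1: the source.}
Let $n$ be large, put $\gamma=n^{-3}$, and index the models by $z\in\{0,1\}^n$. Take disjoint events $E_{l,0},E_{l,1}$ for $1\le l\le n$, each of probability $\gamma$, and a further disjoint event $E$ of probability $\frac12-n\gamma$. Model $z$ is correct exactly on $E\cup\bigcup_lE_{l,z_l}$.

All accuracies are $1/2$, and a pair at Hamming distance $k$ has $p_{10}=p_{01}=\gamma k$. The task is therefore $\frac12$-balanced. By \eqref{eq:V}, such a pair has $8\gamma^2k^2\le H_{ij}\le32\gamma^2k^2$.

\emph{Step 2: random accuracies contain ladders.}
Put $u=1/2$ and $N=n^2$. Since $N\gamma=1/n\le w$, each of the $N$ ladder intervals receives a given accuracy with probability $\gamma/(2w)\ge2\gamma$. Consider the event that, for every $z$ and every interval, some model within Hamming distance $5$ of $z$ has its accuracy in that interval. It fails with probability at most
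\[
2^nn^2\exp\Bigl(-2n^{-3}\tbinom n5\Bigr)=o(1).
\]
Fix $q$ in this event. For each $z$, choose a ladder of models within distance $5$ of $z$.

\emph{Step 3: the cube inequality.}
Suppose that a target with accuracies $q$ satisfies \eqref{eq:drift} for some $\Lambda\ge1$. Its accuracies lie in $[1/4,3/4]$, so $1/64\le V'\le1/4$. For a pair at Hamming distance $k$,
\[
\frac{\gamma^2k^2}{16\Lambda}\le p'_{10}p'_{01}=\frac{H'_{ij}V'}2\le4\Lambda\gamma^2k^2.
\]
Two members of one ladder are at distance at most $10$. Members of ladders at adjacent points are at distance at most $11$, and members of ladders at antipodal points are at distance at least $n-10$.

Let $F_z$ be the height of the ladder at $z$, and put $\ell=(n-10)^2/(16\Lambda)$. Lemma~\ref{lem:ladder} gives
\[
\E(F_z-F_{z\oplus e_l})^2\le\Phi_+(484\Lambda)+\tfrac14,\qquad
\E(F_z-F_{\bar z})^2\ge\Phi_-(\ell)-\Phi_+(400\Lambda).
\]
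Applying (T2) to the map $z\mapsto F_z\in L_2$ yields
\[
\Phi_-(\ell)\le\Phi_+(400\Lambda)+n\bigl(\Phi_+(484\Lambda)+\tfrac14\bigr)\le Cn\Lambda\ln n.
\]
Since $2+\sqrt\ell\le n$, we have $\Phi_-(\ell)\ge\ell(\ln n-1)\ge cn^2\Lambda^{-1}\ln n$. Hence $\Lambda\ge c\sqrt n$.
\end{proof}

\subsection{From Drift to Euclidean Distortion}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $v_0=q_0(1-q_0)$. Copies of the same model have profile entry $0$. Copies of models $i\ne j$ have $p_{10}=p_{01}=\varepsilon\delta_{ij}/2$, and $V\to v_0$ as $\varepsilon\to0$. Their profile entry is therefore
\begin{equation}
(1+o(1))\,\frac{\varepsilon^2\delta_{ij}^2}{2v_0}.
\label{eq:dilute}
\end{equation}

\emph{Upper bound.}
Let $D=c_2(\delta)$ and choose vectors with $\delta_{ij}^2/D\le\|x_i-x_j\|^2\le D\delta_{ij}^2$. Assign the vector $\varepsilon x_i/\sqrt{2v_0}$ to every copy of model $i$. For every $q$, Lemma~\ref{lem:euclid} gives a target whose profile entries are $(1+o(1))\varepsilon^2\|x_i-x_j\|^2/(2v_0)$. This profile does not depend on $q$. Comparison with \eqref{eq:dilute} gives $\Lambda^*(N,\varepsilon)\le D+o(1)$.

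\emph{Lower bound.}
Fix $\Lambda_1>\Lambda>1$, and suppose that $\liminf_{\varepsilon\to0}\Lambda^*(N,\varepsilon)<\Lambda$ for infinitely many $N$. It suffices to show that $c_2(\delta)\le\Lambda_1$.

Fix such an $N\ge2$. Give the $a$th copy of each model the target accuracy $q_0+a\varepsilon$. The copies of model $i$ then form a ladder with $u=q_0$ and $\gamma=\varepsilon$. Call its height $F_i$. Along a sequence $\varepsilon\to0$, there are targets with these accuracies that satisfy \eqref{eq:drift}.

On these targets, every pair has $p'_{10}p'_{01}\le H'_{ij}/8=O(\varepsilon^2)$ and $|p'_{10}-p'_{01}|\le N\varepsilon$. Both cells therefore tend to $0$, and $V'\to v_0$. By \eqref{eq:dilute}, for small enough $\varepsilon$ in the sequence, copies of models $i\ne j$ satisfy
\[
\varepsilon^2\frac{\delta_{ij}^2}{4\Lambda_1}\le p'_{10}p'_{01}\le\varepsilon^2\frac{\Lambda_1\delta_{ij}^2}{4}.
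\]
Within a ladder the product is $0$. Lemma~\ref{lem:ladder} with $L_0=0$ gives
\[
\Phi_-\Bigl(\frac{\delta_{ij}^2}{4\Lambda_1}\Bigr)\le\E(F_i-F_j)^2\le\Phi_+\Bigl(\frac{\Lambda_1\delta_{ij}^2}{4}\Bigr)+\frac14 .
\]
After division by $\ln N$, the outer terms tend to $\delta_{ij}^2/(4\Lambda_1)$ and $\Lambda_1\delta_{ij}^2/4$ as $N\to\infty$. The maps $i\mapsto F_i$ thus embed $\delta$ in Hilbert space with distortion at most $\Lambda_1+o(1)$. Hence $c_2(\delta)\le\Lambda_1$.
\end{proof}

\section{Limitations}

Our results concern population profiles, and the lower bounds in Theorems~\ref{thm:align} and~\ref{thm:drift} are worst-case statements with unoptimized constants. They give no useful numerical bound for the eleven models of \citet{teng}, and they do not contradict those experiments. A selected team may perform well even when the profile as a whole transfers poorly.

The hard source in Theorem~\ref{thm:align} has accuracy tending to $1$, and the target in Proposition~\ref{prop:jsd} has all but one accuracy close to $1$. Theorems~\ref{thm:drift} and~\ref{thm:exact} measure the largest multiplicative change in a raw entry, so they do not by themselves bound alignment. Finally, the matching upper bounds show only that a compatible target exists. Whether real benchmarks resemble that target is an empirical question.

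\end{document}
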